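\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{mytheorem}{\bf Theorem}
\newtheorem{myproposition}{\bf Proposition}
\newtheorem{mylemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\diag}{diag}
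\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\re}{Re}

\title{Blind Identification of Graph Filters:\\
A Short Proof of Exact Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal measured on a network can often be explained as a few sources
spread by a \emph{graph filter}. When both the sources and the filter
are unknown, their outer product can be sought by $\ell_1$-norm
minimization. Segarra, Mateos, Marques, and Ribeiro gave an explicit
bound on the probability that this program succeeds when graph Fourier
rows are sampled at random. This paper offers a short, self-contained
proof of their theorem, under the same assumptions and with their bound
on the failure probability raised to the fifth power. The proof works
directly with the null space of the measurements. It combines one run
of greedy descent, in the spirit of recent work by Burstein, Iosevich,
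and Krause, with one union bound. It uses no dual certificate, no
partition of the measurements, and no matrix or scalar concentration
inequality.
\end{abstract}

\section{Introduction}\label{S:Introduction}

Data collected on a network usually carry the imprint of its topology.
Graph signal processing accounts for this through a graph-shift
operator, whose polynomials, known as graph filters, describe linear
diffusion among neighboring nodes~\cite{SM13}. It is then natural to
ask whether a single diffused signal reveals both where the process
started and how it spread.

This is the blind identification problem studied by Segarra, Mateos,
Marques, and Ribeiro~\cite{SMMR}. The output of the filter is linear in
the matrix $\bx\bh^T$ formed from the sparse input $\bx$ and the filter
coefficients $\bh$. Their main result~\cite[Th.~1]{SMMR} states that,
under a random observation model, $\ell_1$-norm minimization returns
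this matrix with probability at least $1-N^{-\alpha+1}$. Here $N$ is
the number of nodes, and $\alpha$ is an explicit function of the graph,
the sparsity, and the filter length.

\medskip\noindent\textbf{Contributions.}
We prove that theorem, constants included, from two elementary lemmas.
The $N$ observations are drawn from $N^2$ candidate measurements, and
recovery can fail only if some vector concentrated near the true
support is invisible to all the observed ones. The first lemma is
deterministic. It approximates any such concentrated vector by a
sequence of vectors with short descriptions, whose squared errors have
a small sum. The second lemma says that, for each vector with a short
description, one of its largest candidate measurements is observed.
Together they show that an invisible concentrated vector would have
less energy than Parseval's identity dictates. The only probabilistic
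tools are independence and the union bound.

\medskip\noindent\textbf{Relation to prior work.}
Lifting was applied to blind deconvolution in~\cite{ARR14} and to
sparse self-calibration in~\cite{LS15}. The proof in~\cite{SMMR} adapts
that of~\cite{LS15}. It invokes a four-part optimality criterion,
splits the measurements into well-conditioned blocks, and builds an
inexact dual certificate by the golfing scheme~\cite{Gross11,CP11}.
Three separate Bernstein estimates control the blocks on the support,
the norm of the whole operator, and the certificate off the support.
None of these steps is needed here. Flinth~\cite{Flinth} also avoids
golfing in a related problem, by means of an exact certificate, but
assumes Gaussian rows.

The work closest to ours in method is that of Burstein, Iosevich, and
Krause~\cite{BIK1,BIK2,BIK3}. To them is due the principle of charging
greedy corrections at all scales to a single potential, and then taking
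a union bound over the correction histories. With an entropic
potential, they use it to sharpen the restricted isometry bound
of~\cite{HR15} and to compare norms on random null
spaces~\cite{BIK2,BIK3}. These two proofs pass through geometric
thresholds, an encoder and a decoder, and a symmetrized estimate of the
sampled energy; \cite[Remark~1.5]{BIK2} notes that a lighter argument
is possible if two factors of $\log N$ are acceptable. The main
theorems of~\cite{BIK2,BIK3} concern other sampling models and have
unspecified constants, so they do not yield~\cite[Th.~1]{SMMR}.

Our version of the principle differs in three ways. Steps are
proportional to the current error, so that one sorting replaces the
thresholds and the decoder. The sample is only required to
\emph{meet} certain sets, so that no sampled energy is estimated and
the differing distributions of the rows cause no difficulty. Finally, a
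quadratic term on the support brings the constant within that
of~\cite{SMMR}. The ingredients also have older roots.
Lemma~\ref{L:descent} is a variant of the square-loss bound for
exponentiated gradient~\cite{KW97}, mistake bounds were turned into
covering numbers in~\cite{Zhang02}, and Lemma~\ref{L:hitting} is an
Occam's razor argument~\cite{BEHW87}. No result of these works is
assumed below.

\medskip\noindent\textbf{Paper outline and notation.}
Section~\ref{S:BlindIdent} recalls the model and the convex program.
Section~\ref{S:Recovery} states the assumptions and the theorem, and
Section~\ref{S:Conclusions} concludes. The entire proof is in
Appendix~\ref{App:proof}.

\medskip\noindent\emph{Notation:}
We write $(\cdot)^T$, $(\cdot)^H$, and $\overline{(\cdot)}$ for the
transpose, conjugate transpose, and conjugate, $\otimes$ for the
Kronecker product, and $\vect(\cdot)$ for column stacking. The norm
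$\|\bZ\|_1$ adds the magnitudes of all entries of $\bZ$. For an index
set $\Omega$ with complement $\Omega^c$, the vector $\bv_\Omega$ agrees
with $\bv$ on $\Omega$ and is zero elsewhere. Logarithms are natural.

\section{Blind Identification of Graph Filters}\label{S:BlindIdent}

\noindent\textbf{Graph signals and graph filters.}
Consider a graph on $N$ nodes with a diagonalizable shift operator
$\bS=\bV\diag(\lambda_1,\ldots,\lambda_N)\bV^{-1}$. Coefficients
$\bh=[h_0,\ldots,h_{L-1}]^T$, with $L\leq N$, define the filter
$\bH=\sum_{l}h_l\bS^l$. Put $\bU:=\bV^{-1}$, and let $\bPsi$ be the
$N\times L$ matrix with entries $\Psi_{il}=\lambda_i^{l-1}$. The output
$\by=\bH\bx$ then has frequency representation
\begin{equation}\label{E:model}
\widehat{\by}:=\bU\by=\diag(\bPsi\bh)\bU\bx .
\end{equation}
The task is to find $\bx$ and $\bh$, up to scaling, from
$\widehat{\by}$, knowing that $\bx$ has at most $S$ non-zero entries.

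\medskip\noindent\textbf{Lifting and convex relaxation.}
Let $\bu_i^T$ and $\bpsi_i^T$ be the rows of $\bU$ and $\bPsi$. Entry
$i$ of \eqref{E:model} equals $\bu_i^T\bZ\bpsi_i$, where
$\bZ=\bx\bh^T$ has at most $LS$ non-zero entries. This suggests the
program
\begin{align}\label{E:l1}
\min_{\bZ\in\CC^{N\times L}}&\;\;\|\bZ\|_1\nonumber\\
\text{s. to}&\;\;\widehat{y}_i=\bu_{j_i}^T\bZ\bpsi_i,
\quad i=1,\ldots,N.
\end{align}
Model \eqref{E:model} corresponds to $j_i=i$. In the model analyzed
in~\cite{SMMR} and below, the indices $j_i$ are random.

\section{Exact Recovery via Convex Optimization}\label{S:Recovery}

\subsection{Assumptions and Scope of the Analysis}

We work under the two assumptions of~\cite{SMMR}.

\smallskip\noindent\textbf{(as1)} The shift $\bS$ is normal and has no
repeated eigenvalue.

\smallskip\noindent\textbf{(as2)} The observation is
$\widehat{\by}=\diag(\bPsi\bh)\tilde{\bU}\bx$. Row $i$ of $\tilde{\bU}$
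is $\bu_{j_i}^T$, where $j_1,\ldots,j_N$ are independent and uniform on
$\{1,\ldots,N\}$.

\smallskip
By (as1), $\bV$ can be taken unitary and $\bPsi$ has rank $L$. As
in~\cite[Th.~1]{SMMR}, we rescale $\bU$ and express the filter in an
orthonormal basis of the range of $\bPsi$. From now on, in (as2) and in
\eqref{E:l1}, the two matrices therefore satisfy
\begin{equation}\label{E:normalization}
\bU^H\bU=N\bI_N,\qquad \bPsi^H\bPsi=\bI_L .
\end{equation}
The proof uses (as1) only through \eqref{E:normalization}.

\subsection{Main Result}

For a matrix $\mathbf{A}$, let $\rho_{\mathbf{A}}(m)$ be the largest
sum of squared magnitudes of $m$ entries taken from one row. For
$1\leq S\leq N$, set
\begin{equation*}
\mu:=\rho_{\bU}(1)\rho_{\bPsi}(1),\qquad
\theta:=\frac{\mu LS}{\rho_{\bU}(S)\rho_{\bPsi}(L)},
\end{equation*}
and $\gamma:=\sqrt{2N(\log(2LN)+1)+1}$. The exponent
in~\cite[Th.~1]{SMMR} is
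\begin{equation}\label{E:alpha}
\alpha:=\frac{3\log(2)\,\big(120\,\theta+8\sqrt{\theta}\,\big)^{-1}}
{\rho_{\bU}(S)\rho_{\bPsi}(L)\log(4\gamma\sqrt{2LS})\log(2SN^2)} .
\end{equation}

\begin{mytheorem}\label{T:main}
Assume (as1)--(as2) with the normalization \eqref{E:normalization}, and
suppose that $\alpha\geq1$. Let $\widehat{\by}$ be generated by an
$S$-sparse input $\bx_0\in\CC^N$ and a filter $\bh_0\in\CC^L$. Then
$\bZ_0:=\bx_0\bh_0^T$ is the only minimizer of \eqref{E:l1} with
probability
\begin{equation}\label{E:prob}
P_{\mathrm{rec}}\geq 1-N^{-5(\alpha-1)}\geq 1-N^{-\alpha+1}.
\end{equation}
\end{mytheorem}
\begin{IEEEproof}
The argument is given in Appendix~\ref{App:proof}.
\end{IEEEproof}

For real $\bx_0$ and $\bh_0$, the last bound in \eqref{E:prob}
is~\cite[Th.~1]{SMMR}. This is so whether \eqref{E:l1} is solved over
complex or real matrices, since uniqueness over the former implies
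uniqueness over the latter. Besides the smaller failure probability,
the proof gives a success event that depends on $\bZ_0$ only through
the support of $\bx_0$. Hence one draw of $\tilde{\bU}$ serves every
filter and every input on that support. Remark~\ref{R:uniform} removes
the dependence on the support as well, at the price of a factor of four
in $\alpha$.

\section{Conclusions}\label{S:Conclusions}

The recovery guarantee for blind identification of graph filters
follows from a descent inequality and a union bound. The graph enters
the argument through just two properties of the candidate measurements:
their entries are bounded, and they form a tight frame. As
in~\cite{SMMR}, the guarantee concerns the randomized model (as2), and
it makes no claim about the deterministic observations in
\eqref{E:model}.

\appendices

\section{Proof of Theorem~\ref{T:main}}\label{App:proof}

\noindent\textbf{Preliminary definitions.}
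To each of the $N^2$ pairs $(i,j)\in\{1,\ldots,N\}^2$ associate the
vector
\begin{equation*}
\ba_{ij}:=\mu^{-1/2}\,\overline{\bpsi}_i\otimes\overline{\bu}_j
\in\CC^{LN}.
\end{equation*}
Then $\ba_{ij}^H\vect(\bZ)=\mu^{-1/2}[\bU\bZ\bPsi^T]_{ji}$. The
definition of $\mu$ and \eqref{E:normalization} give, for all
$\bv\in\CC^{LN}$,
\begin{equation}\label{E:frame}
\|\ba_{ij}\|_\infty\leq1,\qquad
\sum_{i,j}|\ba_{ij}^H\bv|^2=\frac{N}{\mu}\|\bv\|_2^2 .
\end{equation}
Also $\mu\geq1/N$, because \eqref{E:normalization} forces
$\rho_{\bU}(1)\geq1$ and $\rho_{\bPsi}(1)\geq1/N$. Call the pairs
$(i,j_i)$ \emph{observed}, and call $\bv$ a \emph{null vector} if
$\ba_{ij}^H\bv=0$ for every observed pair.

\medskip\noindent\textbf{Optimality condition.}
The feasible points of \eqref{E:l1} are $\bz_0+\bv$, where
$\bz_0:=\vect(\bZ_0)$ and $\bv$ is a null vector. If $\bz_0$ is
supported in $\Omega$, then
\begin{equation}\label{E:nsp}
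\|\bz_0+\bv\|_1-\|\bz_0\|_1\geq\|\bv_{\Omega^c}\|_1-\|\bv_\Omega\|_1 .
\end{equation}
It is thus enough that the right-hand side be positive for all non-zero
null vectors, which is the usual null space
property~\cite[Ch.~4]{FR13}. This will follow from the next statement.

\begin{myproposition}\label{P:null}
Fix $\Omega\subseteq\{1,\ldots,LN\}$ and $s\geq\max\{|\Omega|,1\}$, and
suppose that
\begin{equation}\label{E:beta}
\beta:=\frac{1}{10\,\mu s\log(20LN)}\geq1 .
\end{equation}
With probability at least $1-N^5e^{-\beta}$, every non-zero null vector
satisfies $\|\bv_{\Omega^c}\|_1>\sqrt{s}\,\|\bv\|_2$.
\end{myproposition}

We prove it through two lemmas, both under its hypotheses. Put
\begin{equation*}
B:=\tfrac52\log(20LN),\qquad k:=\lfloor\beta N\rfloor\geq N .
\end{equation*}
Then $4\beta B=1/(\mu s)\leq N$. In particular, $B\leq N$ and
$N\geq10\log 20>29$.

\medskip\noindent\textbf{Construction of the approximants.}
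Define on $\CC^{LN}$ the potential
\begin{equation*}
\Phi(\bg):=\log\Big(\sum_{l=1}^{LN}2\cosh|g_l|\Big)
+\frac{\|\bg_\Omega\|_2^2}{8s} .
\end{equation*}
It is a smooth function of the real and imaginary parts of $\bg$, since
$\cosh|z|$ is a power series in $|z|^2$. Let $\nabla\Phi$ be its
gradient for the inner product $\re(\bp^H\bg)$. As $\Phi$ is even,
$\nabla\Phi(\bzero)=\bzero$.

Let $\cC$ consist of the complex numbers $c$ for which the real and
imaginary parts of $\sqrt{N}c$ are integers in $[-N,N]$. Let $\cD_t$ be
the set of all sums of $t$ terms of the form $\frac45c\,\ba_{ij}$ with
$c\in\cC$, so that $\cD_0=\{\bzero\}$. These sets are not random, and
since $|\cC|\leq9N^2$,
\begin{equation}\label{E:count}
|\cD_t|\leq(9N^4)^t .
\end{equation}

\begin{mylemma}\label{L:descent}
Let $\|\bv\|_2^2=1/s$ and $\|\bv_{\Omega^c}\|_1\leq1$. There exist
$\bg_t\in\cD_t$, $t=0,\ldots,N-1$, whose errors
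\begin{equation}\label{E:errors}
\epsilon_t:=\max_{i,j}
\big|\ba_{ij}^H\big(\bv-\nabla\Phi(\bg_t)\big)\big|
\end{equation}
satisfy $\sum_{t=0}^{N-1}\epsilon_t^2<B$.
\end{mylemma}
\begin{IEEEproof}
We run greedy descent on $F(\bg):=\Phi(\bg)-\re(\bg^H\bv)$. With
$\xi:=\|\bg_\Omega\|_2/\sqrt{s}$, we have
$\Phi(\bg)\geq\|\bg\|_\infty+\xi^2/8$, while the hypotheses on $\bv$
give $\re(\bg^H\bv)\leq\|\bg\|_\infty+\xi$. Hence
\begin{equation}\label{E:range}
F(\bg)\geq\xi^2/8-\xi\geq-2,\qquad F(\bzero)=\log(2LN).
\end{equation}

The Hessian of $z\mapsto\cosh|z|$ on the plane has eigenvalues
$\cosh|z|$ and $\sinh|z|/|z|\leq\cosh|z|$, both equal to $1$ at $z=0$.
Since $(\log f)''\leq f''/f$, the second derivative of the first term
of $\Phi$ in a direction $\bp$ is at most $\|\bp\|_\infty^2$. That of
the second term is $\|\bp_\Omega\|_2^2/(4s)\leq\|\bp\|_\infty^2/4$. By
Taylor's theorem,
\begin{equation}\label{E:smooth}
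F(\bg+\bp)\leq F(\bg)-\re\big[\bp^H(\bv-\nabla\Phi(\bg))\big]
+\tfrac58\|\bp\|_\infty^2 .
\end{equation}

Start at $\bg_0=\bzero$. Given $\bg_t$, choose a pair $(i,j)$ attaining
the maximum in \eqref{E:errors}, and put
$d_t:=\ba_{ij}^H(\bv-\nabla\Phi(\bg_t))$. Round the real and imaginary
parts of $d_t$ to the nearest multiples of $1/\sqrt{N}$ to obtain
$c_t$. Then $|d_t|=\epsilon_t$ and $|d_t-c_t|^2\leq1/(2N)$. Set
$\bg_{t+1}:=\bg_t+\frac45c_t\ba_{ij}$. By \eqref{E:smooth} and
$\|\ba_{ij}\|_\infty\leq1$,
\begin{align*}
F(\bg_t)-F(\bg_{t+1})
&\geq\tfrac45\re(\overline{c}_td_t)-\tfrac25|c_t|^2\\
&=\tfrac25\big(\epsilon_t^2-|d_t-c_t|^2\big).
\end{align*}
Summing over $t<N$ and using \eqref{E:range} and $\log10>2.2$, we get
\begin{equation*}
\sum_{t=0}^{N-1}\epsilon_t^2
\leq\tfrac52\big(\log(2LN)+2\big)+\tfrac12<B .
\end{equation*}
In particular $|d_t|^2<B\leq N$ for each $t<N$. Thus every $c_t$ lies
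in $\cC$, and so $\bg_t\in\cD_t$.
\end{IEEEproof}

\medskip\noindent\textbf{Observing the dominant pairs.}
For each $t\geq1$ with $kt<N^2$ and each $\bg\in\cD_t$, let
$\cT_t(\bg)$ be the set of the $kt$ pairs with the largest values of
$|\ba_{ij}^H\nabla\Phi(\bg)|$, with ties broken lexicographically.
These sets are not random either.

\begin{mylemma}\label{L:hitting}
With probability at least $1-N^5e^{-\beta}$, every set $\cT_t(\bg)$
contains an observed pair.
\end{mylemma}
\begin{IEEEproof}
Suppose that $\cT_t(\bg)$ has $n_i$ pairs with first index $i$. By
(as2), it contains no observed pair with probability
\begin{equation*}
\prod_{i=1}^N(1-n_i/N)\leq e^{-kt/N}.
\end{equation*}
Put $q:=9N^4e^{-k/N}$. By \eqref{E:count} and the union bound, the
probability that some set is missed is at most
\begin{equation*}
\min\Big\{1,\sum_{t\geq1}q^t\Big\}\leq2q
\leq18e^{1/N}N^4e^{-\beta}\leq N^5e^{-\beta},
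\end{equation*}
where we used $k\geq\beta N-1$ and $N>29$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{P:null}]
Work on the event of Lemma~\ref{L:hitting}, and suppose that a non-zero
null vector $\bv$ violates the claim. Scale it so that
$\|\bv\|_2^2=1/s$. Then $\|\bv_{\Omega^c}\|_1\leq1$, and
Lemma~\ref{L:descent} supplies $\bg_t$ and $\epsilon_t$. We claim that,
for $t=0,\ldots,N-1$,
\begin{equation}\label{E:few}
|\ba_{ij}^H\bv|>2\epsilon_t\ \text{ for at most $kt$ pairs }(i,j).
\end{equation}
This is clear if $kt\geq N^2$, and it holds for $t=0$ because
$\nabla\Phi(\bzero)=\bzero$. In the remaining cases $\cT_t(\bg_t)$
contains an observed pair. At that pair $\ba_{ij}^H\bv=0$, so
\eqref{E:errors} gives $|\ba_{ij}^H\nabla\Phi(\bg_t)|\leq\epsilon_t$.
Since $\cT_t(\bg_t)$ collects the largest values, the same bound holds
at every pair outside it. Using \eqref{E:errors} again, all these pairs
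satisfy $|\ba_{ij}^H\bv|\leq2\epsilon_t$, which proves \eqref{E:few}.

Now sort the $N^2$ numbers $|\ba_{ij}^H\bv|$ in decreasing order. By
\eqref{E:few}, those in positions $kt+1,\ldots,k(t+1)$ are at most
$2\epsilon_t$. As $k\geq N$, the values $t=0,\ldots,N-1$ cover all
positions. Therefore \eqref{E:frame} and Lemma~\ref{L:descent} yield
\begin{equation*}
\frac{N}{\mu s}=\sum_{i,j}|\ba_{ij}^H\bv|^2
\leq4k\sum_{t=0}^{N-1}\epsilon_t^2<4\beta NB=\frac{N}{\mu s},
\end{equation*}
a contradiction.
\end{IEEEproof}

\medskip\noindent\textbf{Completion of the proof.}
Take $s=LS$, and let $\Omega$ index the entries of $S$ rows that
contain the support of $\bZ_0$. Since $\gamma^2\geq N$, we have
$2\log(4\gamma\sqrt{2LS})\geq\log(20LN)$. Dropping the term
$8\sqrt\theta$ from \eqref{E:alpha} then gives
\begin{equation*}
\alpha\leq\frac{\log2}{20\,\mu LS\log(20LN)\log(2N^2)}
=\frac{\beta\log2}{2\log(2N^2)} .
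\end{equation*}
Because $4/\log2>5$, it follows that
\begin{equation}\label{E:compare}
\beta\geq2\alpha+5\alpha\log N .
\end{equation}
For $\alpha\geq1$, Proposition~\ref{P:null} therefore applies, and its
failure probability is at most $N^{-5(\alpha-1)}$. On its event, every
non-zero null vector satisfies
\begin{equation*}
\|\bv_{\Omega^c}\|_1>\sqrt{LS}\,\|\bv\|_2\geq\|\bv_\Omega\|_1 .
\end{equation*}
By \eqref{E:nsp}, $\bZ_0$ is the only minimizer of \eqref{E:l1}. This
proves Theorem~\ref{T:main}.\hfill$\blacksquare$

\begin{remark}[All supports at once]\label{R:uniform}\normalfont
If $\alpha\geq4$, apply Proposition~\ref{P:null} with
$\Omega=\emptyset$ and $s=4LS$, which divides the value of $\beta$ in
\eqref{E:compare} by four. With probability at least
$1-N^{-5(\alpha/4-1)}$, every non-zero null vector then satisfies
$\|\bv\|_1>2\sqrt{LS}\,\|\bv\|_2\geq2\|\bv_{\Omega'}\|_1$ for every set
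$\Omega'$ of $LS$ indices. By \eqref{E:nsp}, a single draw of
$\tilde{\bU}$ recovers $\bx_0\bh_0^T$ for all $S$-sparse inputs and all
filters.
\end{remark}

\end{document}
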